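# The Exact Price of Conservativeness in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative learner must keep its cumulative loss within a factor $1+\alpha$ of that of a default strategy at every round. The Conservative Projection meta-algorithm enforces this on any no-regret subroutine, and its regret bound exceeds that of the subroutine by a term of order $\alpha^{-2}$. We determine the smallest possible additive term exactly, for every $\alpha>0$. It equals $\mathbb E M$ for convex losses and $\frac1\eta\ln\mathbb E e^{\eta M}$ for $\eta$-exp-concave losses, where $M$ is the maximum of an explicit random walk. If each loss oscillates by at most $B$, these values are at most $B+B/\alpha$ and $B+\frac1\eta\ln(1+\eta B/\alpha)$, respectively. The meta-algorithm attaining them, *Conservative Reserve* (CR), accepts time-varying defaults and needs no positive lower bound on their loss. For convex losses and small $\alpha$, we also find the optimal price at every finite horizon, up to universal constants.

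**Keywords:** online learning · conservativeness · optimal stopping

## 1 Introduction

An online learner often replaces a system that already works, such as a trained classifier or an index portfolio. Its owner may accept a small relative loss while it learns, provided the limit is respected at all times. Bernasconi de Luca, Vittori, Trovò and Restelli [3] formalized this requirement as Conservative Online Convex Optimization (COCO). Their main theorem turns a subroutine with regret $\xi\sqrt T$ into a conservative algorithm with regret $\xi\sqrt T+\tau DG$, where $\tau\ge\xi^2/(\alpha\mu)^2$. Here $D$ is the diameter of the domain, $G$ bounds the gradients, and $\mu>0$ bounds the average loss of the default from below.

The additive term is large when the tolerance is tight or the default has small loss, which are the cases where one most wants to be conservative. We ask how much of it is necessary. Our contributions are:

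- the CR meta-algorithm, whose regret exceeds that of its subroutine by at most a constant $C^\star\le DG(1+1/\alpha)$, independent of $\xi$, $\mu$ and $T$ (Theorems 1 and 2);
- a proof that no smaller constant is possible, for every conservativeness level and every degree of exp-concavity (Theorem 3), and that the order in $\alpha$ cannot be improved even by algorithms that ignore the subroutine (Theorem 4);
- two variants, one optimal up to constants at every horizon and one adapting to an unknown $\mu$ (Theorems 5 and 6).

All our upper bounds allow the default to change arbitrarily over time, which answers a question left open in [3].

## 2 Background

Conservative constraints have been studied in bandits [18] and in reinforcement learning [9]. The closest work to ours is [3], which treats adversarial losses with full information. It proves that $\alpha=0$ precludes learning, but gives no lower bound for $\alpha>0$.

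In the expert literature, several algorithms keep the regret to one distinguished strategy very small [8,12,16], as do comparator-adaptive methods [19]. Recently, COMPASS-Hedge [11] combined $O(\log^2T)$ baseline regret with adaptivity to stochastic data. These guarantees allow an additive loss against the baseline, so they do not directly give a multiplicative constraint from the first round. Exact trade-offs between two experts are known for additive regret [2,14].

Standard tools give partial answers to our question. Prod [16], with rate $\gamma$ and prior weight $w$ on the subroutine, trails it by at most $\gamma^{-1}\ln(1/w)$. This has order $\alpha^{-1}\ln(1/\alpha)$ when both parameters are proportional to $\alpha$. Gradient descent [20] started at a fixed default with step $2\alpha\mu/G^2$ is conservative, but it requires $\mu$ and accepts no subroutine. For exp-concave losses bounded away from zero, the Aggregating Algorithm [17] with a skewed prior already has a price logarithmic in $1/\alpha$. None of these arguments identifies the optimal price.

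Our main tool comes from optimal stopping. Darling, Liggett and Taylor [6] solved the stopping problems for random walks with rewards $x^+$ and $(e^x-1)^+$, and our optimal potential is a transformation of their value function. We also use Lindley's recursion [15] and Kingman's exponential bound [13]. Playing a discrete derivative of a potential goes back to Cover [5]. Stopping times yield exact anytime lower bounds in [10], and regret is linked to option hedging in [7]. What we add is that the COCO game reduces to these stopping problems with no loss.

## 3 Problem Formulation

Let $\Theta\subseteq\mathbb R^d$ be convex. At round $t$ the learner receives a default $\tilde\theta_t\in\Theta$ and a proposal $z_t\in\Theta$ from a subroutine $\mathcal A$. It selects $\theta_t\in\Theta$, and then the loss $f_t$ is revealed. We write $L_t$, $\tilde L_t$ and $L_t^{\mathcal A}$ for the cumulative losses of the learner, the default and the subroutine. The regret is $R_T:=L_T-\inf_\theta\sum_{t\le T}f_t(\theta)$.

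For $\eta>0$ let $\varphi(y):=(e^{\eta y}-1)/\eta$, and for $\eta=0$ let $\varphi(y):=y$. This function is increasing and convex, and
$$\varphi(y)\ge y,\qquad \varphi(x+y)=\varphi(x)+e^{\eta x}\varphi(y).\tag{1}$$
Given $\eta\ge0$, $B>0$ and $\epsilon_l\ge0$, let $\mathcal F$ be the class of functions $f:\Theta\to[\epsilon_l,\infty)$ such that $\sup f-\inf f\le B$ and $\varphi(-f)$ is concave. The last condition means convexity if $\eta=0$ and $\eta$-exp-concavity otherwise. The losses of [3], which take values in $[\epsilon_l,\epsilon_u]$, belong to $\mathcal F$ with $\eta=0$ and $B=\min\{DG,\epsilon_u-\epsilon_l\}$.

**Definition 1.** *An algorithm is* conservative *[3] if $L_t\le(1+\alpha)\tilde L_t$ for all $t$. A meta-algorithm has* price *$C$ if, for all subroutines, defaults and losses in $\mathcal F$, it is conservative and satisfies $L_T\le L_T^{\mathcal A}+C$ for all $T$.*

Theorem 3 of [3] assumes a fixed default with $\tilde L_t\ge\mu t$ and a subroutine with $R_T(\mathcal A)\le\xi\sqrt T$. It gives, for $T>\tau$,
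$$R_T\le\xi\sqrt T+\tau DG,\qquad\text{where }\ \tau=1+\frac{DG+\xi\sqrt\tau}{\alpha\mu}\ge\frac{\xi^2}{\alpha^2\mu^2}.\tag{2}$$
Its counterpart for logarithmic regret, Theorem 4 of [3], also has an additive term of order $\alpha^{-2}$.

We track the three quantities
$$\delta_t:=f_t(z_t)-f_t(\tilde\theta_t),\qquad N_t:=L^{\mathcal A}_t-L_t,\qquad Y_t:=L_t^{\mathcal A}-(1+\alpha)\tilde L_t .$$
Having price $C$ means that $N_t\ge\max\{Y_t,-C\}$ at all times. Write $x^\pm:=\max\{\pm x,0\}$. Since $f_t(\tilde\theta_t)\ge\epsilon_l+\delta_t^-$,
$$Y_t\le Y_{t-1}+s(\delta_t),\qquad s(\delta):=\delta-\alpha(\epsilon_l+\delta^-).\tag{3}$$
Set
$$h:=B-\alpha\epsilon_l,\qquad a:=\alpha(1+\epsilon_l/B)\ge\alpha,$$
so that $s(B)=h$ and $s(-B)=-(1+a)B$. If $h\le0$, every subroutine is already conservative and the price is zero. We therefore assume $h>0$.

## 4 The Conservative Reserve Algorithm

We first construct a potential from a random walk. We then derive the algorithm from it, and finally show that its price is optimal.

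### 4.1 The Reserve

Let $\Delta$ equal $B$ with probability $\pi:=1/(1+e^{\eta B})$ and $-B$ otherwise, so that $\mathbb E\varphi(\Delta)=0$. With independent copies $\Delta_1,\Delta_2,\dots$ of $\Delta$, define
$$X:=s(\Delta),\qquad S_n:=\sum_{k\le n}s(\Delta_k),\qquad M:=\sup_{n\ge0}S_n .$$
For a random variable $W$ let $\operatorname{ce}(W):=\varphi^{-1}(\mathbb E\varphi(W))$. This functional is monotone in the stochastic order, and $\operatorname{ce}(W+c)=\operatorname{ce}(W)+c$. The optimal price will turn out to be
$$C^\star:=\operatorname{ce}(M)=\begin{cases}\mathbb EM&\eta=0,\\[2pt] \frac1\eta\ln\mathbb Ee^{\eta M}&\eta>0.\end{cases}\tag{4}$$

The function $F(u):=u^{-1}\ln\mathbb Ee^{uX}$, with $F(0):=\mathbb EX$, is continuous and strictly increasing, and it tends to $h>0$. Moreover $F(\eta)<0$, because $X\le\Delta$ with strict inequality when $\Delta=-B$. Hence $\mathbb EX<0$, and there is a unique $\lambda>\eta$ with $\mathbb Ee^{\lambda X}=1$. Let $M_\lambda$ be exponential with rate $\lambda$, and put $C_\lambda:=\operatorname{ce}(M_\lambda)=\varphi^{-1}(1/(\lambda-\eta))$.

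**Definition 2.** *A* reserve *is a random variable $W\ge0$, independent of $X$, such that $\mathbb E\varphi(W)<\infty$ and $W$ stochastically dominates $(X+W)^+$.*

**Lemma 1.** *Both $M$ and $M_\lambda$ are reserves, and $C^\star\le C_\lambda\le C^\star+B$.*

*Proof.* Fix $m\ge0$ and stop the martingale $e^{\lambda S_n}$ when $S_n$ first exceeds $m$. At that time $S_n\in(m,m+B]$. If it never happens, the martingale tends to zero. Bounded convergence gives
$$e^{-\lambda(m+B)}\le\mathbb P(M>m)\le e^{-\lambda m}.$$
Thus $M_\lambda$ lies between $M$ and $M+B$ in the stochastic order, which proves the inequalities and the integrability. Conditioning on the first step shows that $(X+M)^+$ has the law of $M$. Finally, $\mathbb P(X+M_\lambda>m)\le\mathbb Ee^{-\lambda(m-X)}=e^{-\lambda m}$. ∎

Fix a reserve $W$, let $C:=\operatorname{ce}(W)$, and define
$$\Psi(y):=\operatorname{ce}\big((y+W)^+\big),\qquad U(y):=\varphi(\Psi(y))=\mathbb E\big[\varphi(y+W)^+\big].$$
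The two properties of $\operatorname{ce}$ give
$$\Psi(0)=C,\qquad\Psi(y)\ge\max\{0,y+C\},\qquad0\le\Psi(y+c)-\Psi(y)\le c\quad(c\ge0).\tag{5}$$
Since $W$ dominates $X+W$, we also have
$$\pi U(y+h)+(1-\pi)U(y+s(-B))\le U(y).\tag{6}$$
The weight we place on the default is
$$\beta(y):=\frac{\varphi\big(\Psi(y+h)-\Psi(y)\big)}{\varphi(B)},\tag{7}$$
which lies in $[0,1]$ by (5). It is built from only two outcomes, but it protects against every loss in the class.

**Lemma 2.** *Let $y\in\mathbb R$, $f\in\mathcal F$ and $z,\tilde\theta\in\Theta$. Put $\delta=f(z)-f(\tilde\theta)$ and $\theta=\beta(y)\tilde\theta+(1-\beta(y))z$. Then*
$$\Psi(y)+f(z)-f(\theta)\ge\Psi(y+s(\delta)).$$

*Proof.* By (1), the function $\varphi(f(z)-f(\cdot))$ is concave, so $\varphi(f(z)-f(\theta))\ge\beta(y)\varphi(\delta)$. With $\gamma:=e^{\eta\Psi(y)}\beta(y)$, another use of (1) gives
$$\varphi\big(\Psi(y)+f(z)-f(\theta)\big)\ge U(y)+\gamma\varphi(\delta).$$
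It remains to show that
$$U(y+s(\delta))\le U(y)+\gamma\varphi(\delta)\qquad\text{for all }\delta\in[-B,B].\tag{8}$$

At $\delta=B$, (8) is an equality by (1) and (7). At $\delta=0$, it holds because $s(0)\le0$. At $\delta=-B$, it follows from (6) and $\mathbb E\varphi(\Delta)=0$:
$$(1-\pi)\big[U(y+s(-B))-U(y)\big]\le-\pi\gamma\varphi(B)=(1-\pi)\gamma\varphi(-B).$$

On each of the intervals $[0,B]$ and $[-B,0]$ we have $s(\delta)=k\delta-\alpha\epsilon_l$, with $k=1$ and $k=1+\alpha$ respectively. Writing $A:=y+W-\alpha\epsilon_l$,
$$U(y+s(\delta))=\mathbb E\Big[\big(\varphi(A)+e^{\eta A}\varphi(k\delta)\big)^+\Big].$$
As a function of $w=\varphi(\delta)$, the term $\varphi(k\delta)$ equals $kw$ if $\eta=0$ and $((1+\eta w)^k-1)/\eta$ otherwise. Both are convex. So on each interval the left side of (8) is convex in $w$, while the right side is affine in $w$. The inequality at the endpoints therefore extends to the whole interval. ∎

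### 4.2 Description of the CR Algorithm

> **Algorithm 1** CR
>
> **Require:** subroutine $\mathcal A$, level $\alpha>0$, parameters $(\eta,B,\epsilon_l)$, reserve $W$
>
> 1. Set $Y_0\leftarrow0$
> 2. **for** $t=1,2,\dots$ **do**
> 3. &emsp;Receive $\tilde\theta_t$, and get $z_t$ from $\mathcal A$
> 4. &emsp;Compute $\beta_t\leftarrow\beta(Y_{t-1})$ from (7)
> 5. &emsp;Play $\theta_t\leftarrow\beta_t\tilde\theta_t+(1-\beta_t)z_t$
> 6. &emsp;Pass $f_t$ to $\mathcal A$
> 7. &emsp;Set $Y_t\leftarrow Y_{t-1}+f_t(z_t)-(1+\alpha)f_t(\tilde\theta_t)$
> 8. **end for**

The algorithm is deterministic, since it uses only the law of $W$. Its state $Y_t$ is the amount by which the subroutine, run alone, would violate the constraint.

The reserve $M$ gives the optimal price. The reserve $M_\lambda$ costs at most $B$ more and has a closed form:
$$\Psi(y)=y+C_\lambda\quad(y\ge0),\qquad\Psi(y)=\varphi^{-1}\!\Big(\frac{e^{\lambda y}}{\lambda-\eta}\Big)\quad(y<0).$$
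With it, a round requires two loss evaluations and $O(d)$ operations beyond those of $\mathcal A$.

### 4.3 Analysis of the CR Algorithm

**Theorem 1.** *CR with reserve $W$ has price $\operatorname{ce}(W)$. In particular, with $W=M$ it is conservative and, for every subroutine and every $T\ge1$,*
$$R_T(\mathrm{CR})\le R_T(\mathcal A)+C^\star .$$

*Proof.* We show by induction that $N_t+C\ge\Psi(Y_t)$. Equality holds at $t=0$. By Lemma 2, (3) and the monotonicity of $\Psi$,
$$N_t+C\ge\Psi(Y_{t-1})+f_t(z_t)-f_t(\theta_t)\ge\Psi(Y_{t-1}+s(\delta_t))\ge\Psi(Y_t).$$
By (5), this implies $N_t\ge\max\{Y_t,-C\}$. ∎

The comparison is with the realized loss of $\mathcal A$. Hence logarithmic, data-dependent and dynamic regret bounds all transfer to CR with the same additive term. We next estimate that term.

**Theorem 2.** *For all parameters, $C^\star\le B+\varphi^{-1}(B/a)$. That is,*
$$C^\star\le B+\frac Ba\quad(\eta=0),\qquad C^\star\le B+\frac1\eta\ln\Big(1+\frac{\eta B}a\Big)\quad(\eta>0).$$
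*As $\alpha\to0$ with $\eta,B,\epsilon_l$ fixed,*
$$C^\star=\frac{B^2}{\alpha(B+2\epsilon_l)}+O(1)\quad(\eta=0),\qquad C^\star=\frac1\eta\ln\frac1\alpha+O(1)\quad(\eta>0).$$

*Proof.* Let $q:=a/(1+a)$, and let $J$ be independent of $\Delta$ with $\mathbb P(J=j)=(1-q)q^{j-1}$ for $j\ge1$. Then $\mathbb EJ=1+a$. Put $X':=B$ if $\Delta=B$ and $X':=-JB$ otherwise, so that $X\le\mathbb E[X'\mid\Delta]$. The maximum $M'$ of the corresponding walk satisfies $M\le\mathbb E[M'\mid\Delta_1,\Delta_2,\dots]$. Jensen's inequality gives $\mathbb E\varphi(M)\le\mathbb E\varphi(M')$.

For $r:=1/(e^{\eta B}+q)<1$ we have $\mathbb Er^J=(1-q)e^{-\eta B}$. Since $1-\pi=\pi e^{\eta B}$,
$$\mathbb Er^{-X'/B}=\pi(e^{\eta B}+q)+\pi(1-q)=1.$$
The maximal inequality for nonnegative martingales yields $\mathbb P(M'\ge kB)\le r^k$. As $M'/B$ is an integer, summation by parts and (1) give
$$\varphi(C^\star)\le\sum_{k\ge1}e^{\eta B(k-1)}\varphi(B)\,r^k=\frac{\varphi(B)}q=\varphi(B)+\frac{\varphi(B)}a .$$
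Therefore $\varphi(C^\star-B)\le e^{-\eta B}\varphi(B)/a\le B/a$, which is the first claim.

For the asymptotics, regard $F$ as a function of $(u,\alpha)$. It is analytic near $(\eta,0)$ and vanishes there. At that point,
$$\partial_\alpha F=-(\epsilon_l+\pi B),\qquad\partial_uF=\begin{cases}B^2/2&\eta=0,\\ B\tanh(\eta B/2)/\eta&\eta>0.\end{cases}$$
The implicit function theorem gives $\lambda-\eta=c\alpha+O(\alpha^2)$ with $c>0$, and $c=(B+2\epsilon_l)/B^2$ when $\eta=0$. Substitute this into $C_\lambda$ and apply Lemma 1. ∎

In the setting of (2), Theorems 1 and 2 give
$$R_T(\mathrm{CR})\le\xi\sqrt T+DG\,(1+1/\alpha)\qquad\text{for all }T\ge1,$$
without the assumption $\tilde L_t\ge\mu t$.

All our lower bounds use one *hard instance*. It has $\Theta=[0,1]$, the fixed default $\tilde\theta=0$, and the two losses
$$f^{\uparrow}(\theta):=\epsilon_l-\varphi^{-1}\big(\theta\,\varphi(-B)\big),\qquad f^{\downarrow}(\theta):=f^{\uparrow}(1-\theta).$$
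Both have range $[\epsilon_l,\epsilon_l+B]$, and for both $\varphi(c-f)$ is affine for every constant $c$. In particular they belong to $\mathcal F$. For $\eta=0$ they are affine, with $DG=B$.

We treat deterministic algorithms. Replacing $\theta_t$ by its mean over the internal randomness does not increase the expected loss. So the bounds extend to randomized algorithms, even those conservative only in expectation.

**Theorem 3.** *For every $0\le C<C^\star$ there is an integer $n$ such that every conservative algorithm on the hard instance satisfies $L_T>\sum_{t\le T}f_t(1)+C$ for some loss sequence and some $T\le n$. Hence $C^\star$ is the smallest possible price.*

*Proof.* Let $\sigma$ be the first time at which $S_t>0$. If $\sigma=\infty$, then $M=0$. Otherwise $M$ equals $S_\sigma$ plus an independent copy of $M$. Since $\mathbb E\varphi(x+M-C^\star)=\varphi(x)$ for all $x$,
$$0=\mathbb E\varphi(M-C^\star)=\mathbb E[\varphi(S_\sigma);\sigma<\infty]+\mathbb P(\sigma=\infty)\,\varphi(-C^\star).$$
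The first term on the right is positive, so $\mathbb P(\sigma=\infty)>0$. As $S_n\to-\infty$, bounded convergence gives
$$\lim_{n\to\infty}\mathbb E\varphi\big(\max\{S_{\sigma\wedge n},-C\}\big)=\mathbb P(\sigma=\infty)\big[\varphi(-C)-\varphi(-C^\star)\big]>0 .$$
Fix $n$ for which the expectation on the left is positive.

Take $z_t=1$, and let $f_t=f^\uparrow$ if $\Delta_t=B$ and $f_t=f^\downarrow$ otherwise. Then $Y_t=S_t$, and
$$\varphi(N_t)-\varphi(N_{t-1})=e^{\eta N_{t-1}}(1-\theta_t)\varphi(\Delta_t).$$
Thus $\varphi(N_t)$ is a martingale, and $\mathbb E\varphi(N_{\sigma\wedge n})=0$. Conservativeness gives $N_t\ge S_t$. If also $N_t\ge-C$ for all $t\le n$ on every sequence, then $\mathbb E\varphi(N_{\sigma\wedge n})>0$ by the choice of $n$, a contradiction. ∎

Restricting to no-regret subroutines does not lower the price, since $\mathcal A$ may play $1$ for $n$ rounds and then start any no-regret method.

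For example, take $\eta=\epsilon_l=0$ and $\alpha=1$. The steps are $+B$ and $-2B$, so $M/B$ is geometric with ratio $r<1$ solving $2r=1+r^3$. The optimal price is $Br/(1-r)=\frac{1+\sqrt5}2B$.

An algorithm might instead discard the subroutine and aim only at a bound of the form (2). This does not improve the order in $\alpha$.

**Theorem 4.** *Fix $\eta,B,\epsilon_l$ and a function $g\ge0$. Suppose a conservative algorithm on the hard instance guarantees $R_T\le g(T)+C$ for all $T$.*

1. *If $\eta=0$ and $g(T)=\xi\sqrt T$, then $C\ge\kappa B/a$ for all small $\alpha$, where $\kappa>0$ depends only on $\xi/B$.*
2. *If $\eta>0$ and $g(T)=o(T)$, then $C\ge(1-o(1))\frac1\eta\ln\frac1\alpha$ as $\alpha\to0$.*

*Proof.* We apply Lemma 3 of Appendix A with $R=g(T)+C$.

For the first claim, take $m=\lceil32(1+\xi/B)^2\rceil$ and $T=\lfloor(64\cdot121^ma^2)^{-1}\rfloor$, so that $T\ge m$ for small $\alpha$. The lemma gives $R>(B+\xi)\sqrt T$, and hence $C>B\sqrt T\ge\kappa B/a$.

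For the second, put $\ell:=\frac1\eta\ln\frac1\alpha$, $v:=B\tanh(\eta B/2)$ and $T:=\lceil2\ell/v\rceil$. We may assume $C\le\ell$, so that $R\le(1+o(1))\ell$. Let $H_T:=\sum_{t\le T}\Delta_t$, and let $\mathbb Q$ have density $e^{\eta H_T}$. Under $\mathbb Q$ the $\Delta_t$ are i.i.d. with mean $v$. By the law of large numbers, $\mathbb Q(H_T\ge R+\eta^{-1}\ln2)\ge\frac12$ for small $\alpha$. On that event $e^{\eta(H_T-R)}-1\ge\frac12e^{\eta(H_T-R)}$, so the lemma gives
$$\eta aBT\ge\mathbb E\big[(e^{\eta(H_T-R)}-1)^+\big]\ge\tfrac14e^{-\eta R}.$$
Therefore $C\ge\ell-\frac1\eta\ln\big(4\eta(B+\epsilon_l)T\big)-g(T)=(1-o(1))\ell$. ∎

## 5 Two Variants

The constant $C^\star$ is a worst case over horizons and over defaults. We now show how to pay less when the horizon is short or the default has large loss. In this section $\eta=0$.

### 5.1 Short Horizons

Let $T_a:=\min\{T,a^{-2}\}$ and
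$$\Gamma(T):=\min\Big\{T_a,\ \sqrt{T_a\ln\big(e/(a^2T_a)\big)}\Big\}.$$

**Theorem 5.** *Let $a\le1/100$. There is a conservative meta-algorithm with $L_T\le L_T^{\mathcal A}+O(B\,\Gamma(T))$ for all $T$ simultaneously. Conversely, take $\Theta=[0,1]$ and $\tilde\theta=0$. For every $T$, every conservative algorithm has $L_T\ge\sum_{t\le T}f_t(1)+\Omega(B\,\Gamma(T))$ on some sequence in $\mathcal F$. The implied constants are universal.*

*Proof.* Rescale so that $B=1$.

**Upper bound.** Let $x_t:=-\delta_t$ and $K_t:=\sum_{k\le t}x_k^+\le t$. Since $\alpha(\epsilon_l+x_k^+)\ge ax_k^+$, we have $\alpha\tilde L_t\ge aK_t$.

While $K_{t-1}<1$, play the default. This loses at most $2$ against $\mathcal A$. Afterwards, assign round $t$ to epoch $n\in\{2,4,8,\dots\}$ if $n/2\le K_{t-1}<n$. Within epoch $n$ we have $\sum x_t^+\le n$.

In an epoch with $n\le a^{-2}$, set $\Lambda:=\ln(16/(a^2n))$, $\gamma:=\sqrt{\Lambda/n}$ and $b:=an/4$. If $\gamma>1/2$, play the default, which loses at most $n\le2\sqrt{n\Lambda}$ against $\mathcal A$. Otherwise use the Prod rule of [8,16]: start from $w=\gamma b$, put weight $p_t=w/(1+w)$ on $z_t$, and update $w\leftarrow w(1+\gamma x_t)$.

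Consider any prefix of such an epoch, and let $P:=\sum p_tx_t$. By convexity, we lose at most $-P$ against the default and at most $\sum x_t-P$ against $\mathcal A$. Each update multiplies $1+w$ by $1+\gamma p_tx_t$. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le\frac12$,
$$\gamma P\ge\ln(1+w)-\gamma b\ge\max\Big\{0,\ \ln(\gamma b)+\gamma\sum x_t-\gamma^2\sum x_t^2\Big\}-\gamma b .$$
Thus $-P\le b$. The values of $b$ up to epoch $n$ sum to less than $an/2\le aK_{t-1}$, so the algorithm is conservative.

If $\sum x_t\le0$, the loss against $\mathcal A$ is at most $b\le\sqrt n/4$. Otherwise $\sum x_t^2\le2\sum x_t^+\le2n$. Since $\gamma b\ge e^{-\Lambda/2}$, the loss against $\mathcal A$ is then at most
$$b+\frac{\Lambda}{2\gamma}+2\gamma n\le3\sqrt{n\Lambda}.$$
These bounds grow geometrically as $n$ doubles, because $\Lambda\ge\ln16$. Only epochs with $n\le2T$ occur by time $T$, so the bounds sum to $O\big(\sqrt{T_a\ln(e/(a^2T_a))}\big)$.

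On reaching an epoch with $n>a^{-2}$, switch permanently to a fresh copy of CR. This preserves conservativeness and adds at most $1+1/a$. It happens only if $T>a^{-2}/2$, in which case $\Gamma(T)=\Omega(1/a)$. Together with the trivial bound $L_T-L_T^{\mathcal A}\le T$, this proves the upper bound.

**Lower bound.** Let $n:=\min\{T,\lfloor a^{-2}/4000\rfloor\}$, so that $T_a/8000\le n\le T_a$. Let $m\le n$ be the largest integer with $32\cdot121^ma^2n<1$. Then $m\ge1$ and $m=\Omega(\min\{n,\ln(e/(a^2n))\})$. Lemma 3 gives $n$ losses on which the algorithm trails the point $1$ by more than $\sqrt{mn/32}=\Omega(\Gamma(T))$. Complete the sequence with constant losses. ∎

The minimax regret without the constraint has order $DG\sqrt T$ [1,20]. For $B=DG$ and $a\le1/100$, the minimax regret of COCO therefore has order $DG(\sqrt T+\Gamma(T))$ at every horizon.

### 5.2 Defaults with Unknown Average Loss

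The bound (2) improves as $\mu$ grows, and the algorithm of [3] does not need to know $\mu$. The next variant has both features.

**Theorem 6.** *Let the losses be convex and nonnegative, with $\tilde L_1>0$. Suppose a bound $B_t>0$ on $|\delta_t|$ is known before round $t$, and put $V_t:=\sum_{k=2}^tB_k^2$. There is a conservative meta-algorithm such that, for all $T\ge2$,*
$$L_T\le L_T^{\mathcal A}+B_1+c_T,\qquad c_T:=\max_{2\le t\le T}\frac{2V_t}{\alpha\tilde L_{t-1}}.$$
*In particular, if $B_t=B$ and $\tilde L_t\ge\mu t$ for an unknown $\mu>0$, then $R_T\le R_T(\mathcal A)+B+2B^2/(\alpha\mu)$.*

*Proof.* Put $b_1=c_1:=0$, and $b_t:=2V_t/c_t\le\alpha\tilde L_{t-1}$ for $t\ge2$. Both sequences are nondecreasing, since for $t\ge3$
$$b_t=\min\{2V_t/c_{t-1},\ \alpha\tilde L_{t-1}\}\ge b_{t-1}.$$
Moreover $b_tc_t-b_{t-1}c_{t-1}=2B_t^2$.

We use a weighted entropy, an idea from multi-scale online learning [4]. Let $\psi(p):=p+\frac12(1-p)\ln(1-p)$ and
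$$\Phi(x;b,c):=\max_{p\in[0,1]}\big[px-b\,\psi(1-p)-c\,\psi(p)\big].$$
The function $\Phi_t:=\Phi(\cdot\,;b_t,c_t)$ is convex with slopes in $[0,1]$. Taking $p=0$ and $p=1$ shows that $\Phi_t(x)\ge\max\{-b_t,x-c_t\}$.

Let $I_t:=-\sum_{k=2}^t\delta_k$. Play the default in round 1. For $t\ge2$, put on $z_t$ the weight
$$p_t:=\frac{\Phi_t(I_{t-1}+B_t)-\Phi_t(I_{t-1}-B_t)}{2B_t}\in[0,1].$$
The convexity of $\Phi_t$ and Lemma 4 of Appendix A give
$$\Phi_t(I_t)\le\frac{\Phi_t(I_{t-1}+B_t)+\Phi_t(I_{t-1}-B_t)}2-p_t\delta_t\le\Phi_{t-1}(I_{t-1})-p_t\delta_t .$$
Also $-p_t\delta_t\le f_t(\tilde\theta_t)-f_t(\theta_t)$ and $\Phi_1(I_1)=0$. Summing over rounds,
$$\tilde L_t-L_t\ge\max\{-b_t,\ I_t-c_t\}.$$
The first term gives conservativeness. The second gives the stated bound, because $I_t=\tilde L_t-L_t^{\mathcal A}+\delta_1$. ∎

With $B=DG$, this replaces $\xi\sqrt\tau\ge\xi^2/(\alpha\mu)$ in (2) by $DG$.

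One can also switch to a fresh copy of CR at the first round with $c_t>C^\star$. Each of the two phases is conservative, and the total additive term is at most
$$B+2\min\Big\{C^\star,\frac{2B^2}{\alpha\mu}\Big\}=O\Big(B+\frac{B^2}{\alpha(B+\mu)}\Big).$$
The hard instance with $\mu$ in place of $\epsilon_l$ satisfies $\tilde L_t\ge\mu t$. By Theorems 2 and 3, this order is therefore optimal as $\alpha\to0$, even when $\mu$ is known.

## 6 Conclusions

The least additive loss with which an arbitrary online algorithm can be made conservative is $\operatorname{ce}(M)$, and CR attains it. This price has order $1/\alpha$ for convex losses and $\ln(1/\alpha)$ for exp-concave losses, compared with $1/\alpha^2$ in [3]. It does not depend on the regret of the subroutine.

Theorems 5 and 6 do not give sharp constants, and they do not use curvature. It would be interesting to find a single algorithm that adapts to the horizon, to $\mu$ and to an unknown $\eta$.

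## References

1. Abernethy, J., Bartlett, P.L., Rakhlin, A., Tewari, A.: Optimal strategies and minimax lower bounds for online convex games. In: COLT (2008)
2. Andoni, A., Panigrahy, R.: A differential equations approach to optimizing regret trade-offs. arXiv:1305.1359 (2013)
3. Bernasconi de Luca, M., Vittori, E., Trovò, F., Restelli, M.: Conservative online convex optimization. In: ECML PKDD (2021)
4. Bubeck, S., Devanur, N.R., Huang, Z., Niazadeh, R.: Online auctions and multi-scale online learning. In: EC (2017)
5. Cover, T.M.: Behavior of sequential predictors of binary sequences. In: Transactions of the Fourth Prague Conference on Information Theory (1967)
6. Darling, D.A., Liggett, T., Taylor, H.M.: Optimal stopping for partial sums. Annals of Mathematical Statistics **43**(4), 1363–1368 (1972)
7. DeMarzo, P., Kremer, I., Mansour, Y.: Online trading algorithms and robust option pricing. In: STOC (2006)
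8. Even-Dar, E., Kearns, M., Mansour, Y., Wortman, J.: Regret to the best vs. regret to the average. Machine Learning **72** (2008)
9. Garcelon, E., Ghavamzadeh, M., Lazaric, A., Pirotta, M.: Conservative exploration in reinforcement learning. In: AISTATS (2020)
10. Harvey, N.J.A., Liaw, C., Perkins, E., Randhawa, S.: Optimal anytime regret with two experts. Mathematical Statistics and Learning **6**, 87–142 (2023)
11. Hu, T., Cai, L., Vlatakis-Gkaragkounis, E.V.: Learning safely without knowing the world: COMPASS-Hedge. arXiv:2603.22348 (2026)
12. Kapralov, M., Panigrahy, R.: Prediction strategies without loss. In: NeurIPS (2011)
13. Kingman, J.F.C.: Inequalities in the theory of queues. Journal of the Royal Statistical Society B **32** (1970)
14. Koolen, W.M.: The Pareto regret frontier. In: NeurIPS (2013)
15. Lindley, D.V.: The theory of queues with a single server. Proceedings of the Cambridge Philosophical Society **48** (1952)
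16. Sani, A., Neu, G., Lazaric, A.: Exploiting easy data in online optimization. In: NeurIPS (2014)
17. Vovk, V.: Aggregating strategies. In: COLT (1990)
18. Wu, Y., Shariff, R., Lattimore, T., Szepesvári, C.: Conservative bandits. In: ICML (2016)
19. Zhang, Z., Cutkosky, A., Paschalidis, I.: PDE-based optimal strategy for unconstrained online learning. In: ICML (2022)
20. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)

## A Proofs and Additional Lemmas

**Lemma 3.** *Suppose a conservative algorithm on the hard instance satisfies $L_T\le\sum_{t\le T}f_t(1)+R$ on all sequences of length $T$. With $H_T:=\sum_{t\le T}\Delta_t$,*
$$\mathbb E\big[\varphi(H_T-R)^+\big]\le aBT .$$
*If moreover $\eta=0$ and an integer $1\le m\le T$ satisfies $32\cdot121^ma^2T<1$, then $R>B\sqrt{mT/32}$.*

*Proof.* Let $f_t=f^\downarrow$ if $\Delta_t=B$ and $f_t=f^\uparrow$ otherwise. Then $\varphi(f_t(0)-f_t(\theta))=\theta\varphi(\Delta_t)$. As in Theorem 3, $\varphi(\tilde L_T-L_T)$ has mean zero.

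By conservativeness and (1), this variable is at least $-\alpha\tilde L_T\ge-aBT$. Its positive part therefore has mean at most $aBT$. The first claim follows because $\tilde L_T-L_T\ge H_T-R$.

Now let $\eta=0$, and split the rounds into $m$ blocks, each of length at least $T/(2m)$. A sum of $k$ independent uniform signs has second moment $k$ and fourth moment at most $3k^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt k/2$ with probability at least $3/32>1/11$. Hence
$$\mathbb P\big(H_T\ge2B\sqrt{mT/32}\big)\ge11^{-m}.$$
If $R\le B\sqrt{mT/32}$, the first claim gives $11^{-m}\sqrt{T/32}\le aT$. This contradicts the assumption on $m$. ∎

**Lemma 4.** *Let $b'\ge b\ge0$, $c'\ge c\ge0$ and $u>0$ satisfy $b'c'-bc\ge2u^2$. Then, for every $x$,*
$$\tfrac12\big[\Phi(x+u;b',c')+\Phi(x-u;b',c')\big]\le\Phi(x;b,c).$$

*Proof.* We have $\psi(p)\ge p/2$, since $-(1-p)\ln(1-p)\le p$. Write the maximizers at $x+u$ and $x-u$ as $p+\omega$ and $p-\omega$, and let $q:=1-p$. If $\omega=0$, the claim follows from $\psi\ge0$. Otherwise $0<|\omega|\le\min\{p,q\}$.

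The inequality $(1+y)\ln(1+y)+(1-y)\ln(1-y)\ge y^2$ on $[-1,1]$ gives
$$\tfrac12\big[\psi(p+\omega)+\psi(p-\omega)\big]\ge\psi(p)+\frac{\omega^2}{4q},$$
and the same holds with $p$ and $q$ exchanged. The left side of the claim is therefore at most
$$px+\omega u-b'\psi(q)-c'\psi(p)-Q\omega^2\le\Phi(x;b,c)+\omega u-P-Q\omega^2,$$
where
$$P:=\tfrac12\big[q(b'-b)+p(c'-c)\big],\qquad Q:=\tfrac14\Big(\frac{b'}p+\frac{c'}q\Big).$$
Finally,
$$8PQ\ge c'(b'-b)+b'(c'-c)\ge b'c'-bc\ge2u^2,$$
so $P+Q\omega^2\ge2|\omega|\sqrt{PQ}\ge|\omega|u$. ∎
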